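# An optimal deterministic non-clairvoyant algorithm for online bin packing with delay and holding costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bin packing with *opening*, *delay* and *holding costs* in the model of Ahlroth, Schumacher and Orponen, where items are assigned on arrival, delay costs are continuous and holding costs are linear. We reduce the competitive ratio from 7 to $(23+\sqrt{277})/14\approx 2.8317$. The algorithm is deterministic and *non-clairvoyant*: it observes delay costs only as they accrue. For every holding cost rate, no deterministic non-clairvoyant algorithm has a smaller ratio. For deterministic algorithms that learn each delay function on arrival, we prove a lower bound of $(3+\sqrt5)/2\approx 2.618$.

*Keywords:* competitive analysis, online algorithm, bin packing, delay, First-Fit

## 1. Introduction

A depot that loads goods into containers as they come in must decide where each item goes and when each container leaves. Keeping a container at the dock gives later items a chance to share the shipping cost. Meanwhile the goods inside lose value and the container incurs rent.

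Ahlroth, Schumacher and Orponen [1] formalised this trade-off as online bin packing with delay and holding costs. Their main theorem states that the Release-On-Balance (ROB) algorithm is 7-competitive. They also obtained ratio 4 without holding costs, and ratio 3 for *bilinear* delay costs, which are proportional to both size and waiting time. Their lower bound of 2 is inherited from the TCP acknowledgement problem [2], and they asked whether bin capacities allow a larger one. We know of no later improvement of the ratio 7 in the general model.

Several neighbouring problems have been studied since. In *bin packing with delays* there are no holding costs, and an item need not be assigned until its bin leaves. Azar et al. [3] obtained ratio 3.951 for this more permissive problem, and Epstein [4] improved it to 3.1551. For holding costs without delay costs, Lu, Ren and Liu [5] gave a deterministic $(1+\sqrt3)$-competitive Next-Fit algorithm, which does assign items on arrival.

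The work closest to ours in technique is that of Chiang, Hon, Iwama and Yang [6] on *dispatch deadlines*. There each item reveals a deadline and is assigned on arrival, a bin must leave by the earliest deadline of its items, and only opening costs are paid. They proved that First-Fit has ratio exactly $16/7=1+9/7$, and that no deterministic algorithm has ratio below $11/5$. The constant $9/7$, the four-bin configuration that produces it, and the grouping of online bins by an optimal bin that takes their items all appear in their work and recur in ours.

We give a deterministic algorithm for the general problem with strict competitive ratio
$$R=\frac{23+\sqrt{277}}{14}=2.83166\ldots$$
This is below all three ratios of [1]. For the delay functions allowed in [1], it also improves the ratio of [4], without deferring any assignment. It does not improve on [5] when delay costs are absent.

The algorithm packs by First-Fit and keeps the balancing principle of [1, 2], with two changes. The waiting allowance of a bin decreases linearly with its load. Also, holding time is counted against the allowance at a speed that depends on the bins currently open.

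We prove that $R$ is optimal among deterministic non-clairvoyant algorithms, a class that includes both algorithms of [1]. For arbitrary deterministic algorithms we prove the lower bound $(3+\sqrt5)/2$, which answers the question of [1]. As a by-product, we raise the deterministic lower bound for dispatch deadlines to the tight value $16/7$.

Section 2 fixes the model. Section 3 presents and analyses the algorithm, and Section 4 proves the lower bounds. Section 5 concludes and compares the bounds in Table 1.

## 2. The model

Finitely many items with sizes in $[0,1]$ arrive over time. Each is assigned at once and irrevocably to a new or open bin of capacity 1. Simultaneous items are presented and assigned one at a time. A bin is *open* from the arrival of its first item until it is *released*, and every bin must be released eventually.

We scale costs so that opening a bin costs 1. An open bin pays *holding cost* at a fixed rate $h\ge0$. An item $p$ whose bin is released $t$ time units after the item arrives pays the *delay cost* $D_p(t)$. As in [1], we assume:

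1. $D_p(0)=0$;
2. $D_p$ is non-decreasing and continuous;
3. $\sup_t D_p(t)>1$.

Our upper bound does not need the third assumption when $h>0$.

A solution with $N$ bins, total delay cost $C_D$ and total holding cost $C_H$ costs
$$C_{tot}=N+C_D+C_H.$$
Stars mark the corresponding quantities of an optimal offline solution OPT. The *strict* competitive ratio is the supremum of $C_{tot}/C^*_{tot}$, while the *asymptotic* ratio allows an additive constant. Our upper bound is strict, and our lower bounds hold for both notions.

An algorithm is *non-clairvoyant* if its decisions at time $t$ depend only on $h$, on the arrival times and sizes seen so far, and on the delay costs accrued by each item up to time $t$. A *clairvoyant* algorithm learns all of $D_p$ when $p$ arrives.

We write $l_i$ for the current load of bin $i$ and $g_i=1-l_i$ for its *gap*. A bin is *single* if it currently holds exactly one item, and *multiple* otherwise. A bin is *older* than another if it was opened first. Let $(x)^+=\max(x,0)$ and $\tau=R-1=1.83166\ldots$. Since $7R^2-23R+9=0$, we have
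$$R=\frac97+\frac R\tau=\frac97+1+\frac1\tau. \tag{1}$$

## 3. Load-aware release-on-balance algorithm

The algorithm may keep more bins open than OPT needs for the same items, so not all of its holding time can be charged to OPT. We therefore give each open bin $i$ a *speed* $e_i$ at which its holding time is counted.

For $0\le s<7/9$ define
$$\lambda(s)=\begin{cases}1, & s\le 1/3,\\ (7-9s)/4, & 1/3\le s\le 5/9,\\ (7-9s)/(9-9s), & s\ge 5/9,\end{cases}\qquad b(s)=\max(\tfrac13,s)\,\lambda(s).$$
The function $\lambda$ is positive and non-increasing, and
$$\frac{7-9s}{\lambda(s)}=7-9s+\min\{9(s-\tfrac13)^+,\,2\}. \tag{2}$$
Put $b_i=b(l_i)$ for a single bin and $b_i=1/3$ for a multiple bin.

Suppose that $m$ bins are open, of which $L$ are single and $M$ are multiple. Exactly one of the following cases applies.

- **(a)** If $m\le2$, every bin has speed $e_i=1$.
- **(b)** If $m\ge3$ and $M\le 2L/3$, single bins have speed $\lambda(l_i)$ and multiple bins have speed 0.
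- **(c)** If $m=3$ and $M\ge2$, the oldest bin has speed $2b_i$ and the others have speed $b_i$.
- **(d)** If $m\ge4$ and $M>2L/3$, every bin has speed $b_i$.

In case (d), either $M\ge3$ or $L=M=2$.

**Definition 3.1.** *Load-aware release-on-balance (LROB) puts each item into the oldest open bin in which it fits, and opens a new bin if there is none. Each bin $i$ has an account $A_i$, equal to the delay cost accrued by its items plus $h\int e_i\,dt$, integrated since its opening. The bin is released as soon as*
$$\frac97\,l_i+\tau A_i\ge1. \tag{3}$$

A bin whose load reaches $7/9$ is released immediately, so the speeds are well defined. Every bin is eventually released, either by the third assumption or, when $h>0$, because some open bin always has positive speed. LROB is deterministic and non-clairvoyant. When $h=0$ the speeds play no role.

### 3.1. Properties of LROB

Call a time *regular* if no item arrives and neither LROB nor OPT releases a bin at that time. Only finitely many times are not regular, and the open bins and their contents do not change between them. Lemmas 3.2–3.5 concern a fixed regular time. Bins belong to LROB unless stated otherwise.

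We begin with elementary First-Fit properties. The $2M/3$ bound is standard (see e.g. [7]).

**Lemma 3.2.** *The open bins have the following properties.*

1. *Every gap exceeds $2/9$.*
2. *If $i$ is older than $i'$, every item in $i'$ is larger than $g_i$. In particular, $l_i+l_{i'}>1$.*
3. *If $M\ge2$, each multiple bin has load above $11/18$ or contains only items larger than $2/9$. Either way its load exceeds $4/9$.*
4. *If $M\ge3$, the multiple bins have total load at least $2M/3$.*

*Proof.* Part 1 follows from (3). For part 2, bin $i$ was open when the item arrived, the item did not fit, and gaps never grow.

For part 3, every bin but the oldest has only items larger than $2/9$. If the oldest bin $i$ is multiple, a younger multiple bin has load between $2g_i$ and $7/9$, so $g_i<7/18$.

For part 4, suppose that a multiple bin has load $2/3-x$ with $x>0$. It has an item of size at most $1/3-x/2$, so older bins have load above $2/3+x/2$. Younger multiple bins have load above $2(1/3+x)$. At least two other multiple bins exist, and they make up the deficit. □

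Let $V$ be the total load of the open bins. Define $\nu=m$, $L$, $2$ and $V$ in cases (a), (b), (c) and (d), respectively. In each case $\nu$ is a lower bound on the number of bins needed for the waiting items.

**Lemma 3.3.** $m+\tau\sum_i e_i\le R\nu$.

*Proof.* We first show that
$$b(s)\le\frac{49}{144}\qquad\text{and}\qquad b(s)\le\frac5{16}+\frac12\Bigl(\frac12-s\Bigr)^+. \tag{4}$$
For $s\le1/3$ we have $b(s)=1/3$, and both bounds hold. On $[1/3,5/9]$, the function $b(s)=s(7-9s)/4$ is concave with maximum $49/144$, and at $s=1/2$ it has value $5/16$ and slope $-1/2$. For $s\ge5/9$, the inequality $b(s)\le5/16$ is equivalent to $144s^2-157s+45\ge0$, which holds because the discriminant is negative.

*Case (a).* The claim holds with equality.

*Case (b).* Here $L\ge2$, and we must show $M\le\tau(L-\Lambda)$, where $\Lambda$ is the sum of $\lambda(l_i)$ over the single bins. Let $s$ be the smallest load of a single bin. The other single bins have load above $\max(1-s,1/2)$.

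Suppose first that $s\ge4/9$. We have $\lambda(1/2)=5/8$, and $\lambda(s)+\lambda(1-s)=5/4$ for $4/9\le s\le1/2$. Hence $\Lambda\le5L/8$.

If $s<4/9$, then $\lambda(s)+\lambda(1-s)\le4/3$. For $s\le1/3$ this follows from $\lambda(2/3)=1/3$. On $[1/3,4/9]$ the sum equals $(7-9s)/4+1-2/(9s)$, which is decreasing. As $\lambda(5/9)=1/2$, we get $\Lambda\le4/3+(L-2)/2$, which is at most $5L/8$ for $L\ge3$.

Thus for $L\ge3$ we have $\tau(L-\Lambda)\ge3\tau L/8>2L/3\ge M$. For $L=2$ we have $M=1$ and $\tau(L-\Lambda)\ge2\tau/3>1$.

*Case (c).* By (4), the left side is at most $3+4\tau\cdot49/144<5.5<2R$.

*Case (d).* We show that the surpluses $Rl_i-1-\tau b_i$ have a non-negative sum.

First let $M\ge3$. By Lemma 3.2(4), the multiple bins contribute at least $M(\tau-1)/3>0.277M$. This settles $L=0$.

If $L\ge2$, the single bins have total load above $L/2$, and at most one has load at most $1/2$. By (4) they contribute at least
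$$L\Bigl(\frac R2-1-\frac{5\tau}{16}\Bigr)-\frac\tau{36}>-0.157L-0.051.$$
Since $L<3M/2$, the sum exceeds $0.04M-0.051>0$.

If $L=1$, let $s$ be the load of the single bin. Then $V\ge2M/3+1/3$, by Lemma 3.2(4) when $s\ge1/3$ and by $V>s+M(1-s)$ otherwise. The sum is therefore at least
$$0.277M+\frac R3-1-\frac{49\tau}{144}>0.277M-0.68>0.$$

Finally let $L=M=2$. Let $s$ be the smaller load of a single bin, and put $u=(1/2-s)^+$. The younger multiple bin has load $l>1-s$. It contains an item of size at most $l/2$, so the older multiple bin has load above $1-l/2$. Hence
$$V>1+\frac{1-s}2+\max(2s,1)\ge\frac94+\frac u2,\qquad \sum_i b_i\le\frac23+\frac58+\frac u2.$$
The sum of the surpluses is at least $(23\tau-42)/24+u/2$, which is positive since $\tau>1.83$. □

OPT may have fewer than $\nu$ bins open, because it may already have released some of the waiting items. We say that OPT bin $j$ *hits* bin $i$ if $j$ has been released, $i$ is open, and they have an item in common. Let $\sigma_{ij}$ be the total size of their common items. Give the hit the multiplier
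$$\mu_{ij}=\begin{cases}1/\lambda(l_i) & \text{if $i$ is single},\\ \max(1,3\sigma_{ij}) & \text{if $i$ is multiple and } M\ge2,\\ 1&\text{otherwise.}\end{cases}$$
Note that $\mu_{ij}\ge1$. Let $m^*$ be the number of open OPT bins, and let $F=\sum\mu_{ij}e_i$, summed over all hits.

**Lemma 3.4.** $\nu\le m^*+F$.

*Proof.* Every item of a bin that is not hit lies in an open OPT bin.

In case (a), $m^*$ is at least the number of bins that are not hit, since two bins have total load above 1. Every hit bin contributes at least 1 to $F$.

In case (b), no two items of single bins fit together, so $m^*$ is at least the number of single bins that are not hit. Every hit single bin contributes at least 1.

In cases (c) and (d) we have $M\ge2$, so $\mu_{ij}b_i=\max(1/3,\sigma_{ij})$ for every hit. In case (d), $F$ is thus at least the waiting volume that OPT has released. The remaining waiting volume is at most $m^*$.

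In case (c), number the bins 1, 2, 3 from the oldest. There is nothing to prove if $m^*\ge2$. If $m^*=0$, then $F\ge2l_1+l_2+l_3>2$. If $m^*=1$, at least two bins are hit. If bin 1 is among them, then $F\ge2/3+1/3$. Otherwise the only open OPT bin contains all of bin 1, and by Lemma 3.2(2) it contains no item of bins 2 and 3. Then $F\ge l_2+l_3>1$. □

We next bound the effect of one OPT bin. Without the terms $y_i$, the inequality below reads $k\le1+\frac97\sum_i l_i$, which corresponds to the ratio $16/7$ of [6]. The terms $y_i$ will pay for the multipliers.

**Lemma 3.5.** *Let OPT bin $j$ hit exactly the bins $1,\dots,k$, numbered from the oldest. Put $\sigma_i=\sigma_{ij}$ and $y_i=(\sigma_i-1/3)^+$. Then each bin $i<k$ contains an item that is not in $j$. Moreover, if $k\ne2$, then*
$$\sum_{i=1}^k(7-9l_i+9y_i)\le7. \tag{5}$$

*Proof.* If bin $i<k$ were contained in $j$, an item common to $j$ and bin $k$ would fit in $i$. This contradicts Lemma 3.2(2).

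Inequality (5) is equivalent to $\sum_i(g_i+y_i)\le(7+2k)/9$, and is clear for $k\le1$. We have $\sum_i\sigma_i\le1$, and $\sigma_i>2/9$ for $i\ge2$. Hence $k\le5$.

Let $k\ge3$, and let $u,v,w$ be the last three bins in order. Put $z_u=1-\sigma_v-\sigma_w\ge\sigma_u$, $z_v=\sigma_v$ and $z_w=\sigma_w$. We claim that
$$g_u+g_v+g_w<1+\min(z_u,z_v,z_w).$$
The bounds with $z_v$ and $z_w$ follow from $g_v+g_w<1$ and $g_u<\min(\sigma_v,\sigma_w)$. Bin $v$ has an item outside $j$, and this item is larger than $g_u$. Hence $g_u+g_v<1-\sigma_v$. Adding $g_w\le1-\sigma_w$ gives the bound with $z_u$.

Sort the three numbers as $z_{(1)}\le z_{(2)}\le z_{(3)}$. They sum to 1, so
$$y_u+y_v+y_w\le\sum_z(z-\tfrac13)^+=\sum_z(\tfrac13-z)^+=\tfrac13-z_{(1)}+(\tfrac13-z_{(2)})^+.$$
With $s=\min(\sigma_v,\sigma_w)\le z_{(2)}$, we obtain
$$\sum_{i\in\{u,v,w\}}(g_i+y_i)<\frac43+\Bigl(\frac13-s\Bigr)^+. \tag{6}$$

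If $k=3$, the right side of (6) is below $13/9$, since $s>2/9$.

If $k=4$, then $\sigma_1<1/3$, so $y_1=0$. Also $g_1<\min(\sigma_2,\sigma_3,\sigma_4)\le\min(s,1/3)$. Adding this to (6) gives a total below $5/3$.

If $k=5$, every $\sigma_i$ is below $1/3$, so all $y_i$ vanish. Then $\sum_i g_i<\sigma_2+\sigma_3+\sigma_4+1<16/9$. □

Let $t_j$ be the release time of OPT bin $j$. For each bin $i$, let $Y_{ij}$ be the sum of two terms:

- the delay cost that LROB pays after $t_j$ for the items common to $i$ and $j$;
- $h\int\mu_{ij}e_i\,dt$, integrated over the times at which $j$ hits $i$.

**Lemma 3.6.** *Every OPT bin $j$ satisfies $\sum_iY_{ij}\le1/\tau$.*

*Proof.* Use the notation of Lemma 3.5 at a regular time immediately after $t_j$. All items of $j$ have arrived by then, so only the bins $1,\dots,k$ contribute.

For each of these bins, choose a regular time at which it is hit by $j$ with the largest multiplier. Let $\mu_i$ be this multiplier and let $l_i'\ge l_i$ be the load at that time. The account is continuous, and (3) fails until the release. The final account therefore satisfies $7\tau A_i\le7-9l_i'$. Since $Y_{ij}\le\mu_iA_i$, it suffices to prove
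$$\sum_{i=1}^k c_i\le7,\qquad\text{where } c_i=\mu_i(7-9l_i').$$

We claim that
$$c_i\le7-9l_i+\min(9y_i,2). \tag{7}$$
This is clear if $\mu_i=1$. If the bin is single at the chosen time, then $l_i'=l_i=\sigma_i$ and (7) is (2). Otherwise $\mu_i=3\sigma_i>1$ and $M\ge2$ at that time, and
$$c_i\le 7-9l_i+(3\sigma_i-1)(7-9l_i').$$
The last product is at most $9y_i$, because $l_i'>4/9$ by Lemma 3.2(3). It is also at most $(3\sigma_i-1)(7-9\sigma_i)\le4/3$. This proves (7). For $k\ne2$ the lemma now follows from (5).

Let $k=2$. If $\mu_1=1$ or $y_2=0$, then $c_1+c_2\le14-9(l_1+l_2)+2<7$.

Otherwise (7) gives $c_2\le7-9\sigma_2+9(\sigma_2-1/3)=4$, and it remains to show $c_1\le3$. Bin 1 is multiple by Lemma 3.5. Hence $\mu_1=3\sigma_1>1$, and Lemma 3.2(3) applies at its chosen time. If $l_1'>11/18$, then $c_1\le3l_1'(7-9l_1')\le11/4$. If not, all items of the bin exceed $2/9$, including one outside $j$. Then $l_1'>\sigma_1+2/9$ and $c_1\le3\sigma_1(5-9\sigma_1)\le2$. □

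### 3.2. Bound on LROB competitive ratio

**Theorem 3.7.** *In the model with delay and holding costs, for every $h\ge0$, LROB has strict competitive ratio at most $R=(23+\sqrt{277})/14$.*

*Proof.* Sum (3) over all bins at their release times. The total item size is at most $N^*$, so
$$N\le\frac97N^*+\tau C_D+\tau h\int\sum_ie_i\,dt.$$
We have $C_H=h\int m\,dt$ and $C_H^*=h\int m^*dt$. Lemmas 3.3 and 3.4 give
$$C_{tot}\le\frac97N^*+RC_D+h\int\Bigl(m+\tau\sum_ie_i\Bigr)dt\le\frac97N^*+R\Bigl(C_D+C_H^*+h\int F\,dt\Bigr).$$
Any delay cost that LROB pays for an item before OPT releases it is also paid by OPT. By Lemma 3.6,
$$C_D+h\int F\,dt\le C_D^*+\sum_j\sum_iY_{ij}\le C_D^*+\frac{N^*}\tau.$$
Using (1), we conclude that
$$C_{tot}\le\Bigl(\frac97+\frac R\tau\Bigr)N^*+R(C_D^*+C_H^*)=R\,C^*_{tot}.\qquad\square$$

When $h=0$, allowing deferred assignments does not change the offline optimum, and LROB remains a valid algorithm.

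**Corollary 3.8.** *Bin packing with delays [3, 4], with delay functions as in Section 2, has a deterministic algorithm with strict competitive ratio at most $R$.*

## 4. Lower bounds

The first construction builds on the configuration with loads near $2/3,2/3,2/3,1/3$, followed by isolated tiny items, that Chiang et al. [6] use against Any-Fit. We add a choice of waiting time in every round, and replies to algorithms that deviate from Any-Fit.

**Theorem 4.1.** *For every $h\ge0$, no deterministic non-clairvoyant algorithm has strict or asymptotic competitive ratio smaller than $R$.*

*Proof.* Fix a large integer $n$. Let $K=12n$ and $\varepsilon=1/(48n)$, and choose $\eta>0$ with $hn(n+8)\eta\le1$. A *grain* is an item of size $\varepsilon/K$.

*Rounds.* For $r=1,\dots,n$, round $r$ begins with a batch of items at time $r\eta$. An item is *marked* if the algorithm opens a new bin for it. Each marked item accrues delay at rate $K/\eta$ until the algorithm releases its bin. Apart from this, all delay functions stay constant until time $(n+1)\eta$, after which they grow linearly. Since the algorithm is deterministic and non-clairvoyant, this defines a fixed instance.

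Each batch below fits into four bins, so $C^*_{tot}\le4n$. If the algorithm's cost ever reaches $K$, we stop the input and obtain ratio at least 3. Assume that this does not happen. Then all bins of a round are released before the next round, and the marked grains of a round have total size at most $\varepsilon$. Let $m_r$ be the number of bins opened and $x_r$ the delay cost paid in round $r$.

*Batches.* There are three kinds of batch.

- A *light* batch is one grain.
- A *bulk* batch consists of grains of total size $3+\varepsilon$.
- A *test* batch starts with grains of total size $2/3+3\varepsilon$. If the algorithm uses more than one bin for them, the batch ends and is called *split*. Otherwise it continues with items $p_1,\dots,p_5$ of sizes
$$\tfrac13-2\varepsilon,\quad\tfrac13+3\varepsilon,\quad\tfrac13,\quad\tfrac13+\varepsilon,\quad\tfrac13,$$
and ends early as soon as $p_2$ or $p_4$ is marked.

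No $p_i$ fits with the grains. An unmarked $p_2$ joins $p_1$, and an unmarked $p_4$ joins $p_3$. Either pair has load $2/3+\varepsilon$ and admits no later item of the batch. Hence $p_1$, $p_3$ and $p_5$ are marked whenever they appear.

*The offline solution.* A *portion*, written $\pi$, is a set of unmarked grains of total size $1/3-5\varepsilon$. The offline solution keeps a stock of loose portions and of *packages*, each package having size at most $1-\varepsilon$. Any three loose portions are merged into a package. Let $W$ be the number of packages plus one third of the number of loose portions.

Batch $r$ adds $w_r$ to $W$, as follows.

| batch | $m_r$ | marked $p_i$ | added to the stock | $w_r$ |
|---|---|---|---|---|
| light | $1$ | none | nothing | $0$ |
| bulk | $\ge4$ | none | nine portions | $3$ |
| split | $\ge2$ | none | two portions | $2/3$ |
| ends with $p_2$ | $3$ | $p_1,p_2$ | $\{p_1,p_2,\pi\}$, $\pi$ | $4/3$ |
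| ends with $p_4$ | $4$ | $p_1,p_3,p_4$ | $\{p_1,p_3,p_4\}$, $\{p_2,\pi,\pi\}$ | $2$ |
| ends with $p_5$ | $4$ | $p_1,p_3,p_5$ | $\{p_1,p_3,p_5\}$, $\{p_2,p_4,\pi\}$, $\pi$ | $7/3$ |

If $x_r>1/\tau$, the offline solution *serves* round $r$. Directly after the batch, it releases one bin containing the marked grains of the round and one package. If the round has marked items $p_i$, it uses the package containing them. Serving decreases $W$ by 1 and avoids all delay in the round. In an unserved round the offline solution pays delay $x_r$.

Grains that are neither in portions nor released in this way have total size at most $46\varepsilon$ per round. They all fit in one extra bin.

*Choice of batches.* The first batch is bulk, and every sixth split batch is followed by a bulk batch. Any other batch is light if $W\ge3$ and is a test batch if $W<3$.

After every round we have $W\ge2-i/3\ge0$, where $i\le6$ counts the split batches since the last bulk batch. Indeed, a bulk round increases $W$ by at least 2, and a split round decreases it by at most $1/3$. Other test rounds increase it, and a light round leaves $W\ge2$. Thus $W\ge1$ just before each service, and a package is available.

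Also $W<3+2/3+3<7$ throughout, so the final stock fits into seven bins. These bins and the extra bin are released at time $(n+1)\eta$.

*Costs.* Let $q$ be the number of served rounds, and let $X$ be the sum of $x_r$ over the unserved rounds. The offline holding cost is at most 1, so
$$C^*_{tot}\le q+X+9.$$
The quantity $m_r-1-\frac97w_r$ is at least $-6/7$ in a bulk round, at least $1/7$ in a split round, and non-negative otherwise. Since $\sum_rw_r\ge q$, it follows that $\sum_r(m_r-1)\ge\frac97q-1$.

Moreover, $1+x_r>1+1/\tau$ in a served round, and $1+x_r\ge Rx_r$ in an unserved one. By (1),
$$C_{tot}\ge\sum_r(m_r-1)+\sum_r(1+x_r)\ge R(q+X)-1\ge R\,C^*_{tot}-9R-1.$$
As $C_{tot}\ge n$ and $n$ is arbitrary, the theorem follows. □

Against a clairvoyant algorithm, the delay function must be fixed before the item is packed. Following an idea of [6], we leave open whether the item is urgent *relative to the others*. We do this by bisection, as is done with item sizes in lower bounds such as [8]. Rapidly increasing delay rates are the usual device for TCP acknowledgement [2].

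**Theorem 4.2.** *For every $h\ge0$, no deterministic algorithm, clairvoyant or not, has strict or asymptotic competitive ratio smaller than $(3+\sqrt5)/2$. This holds even if all delay functions are linear, with item-dependent rates.*

*Proof.* Let $\varphi=(1+\sqrt5)/2$, so that the bound is $\varphi^2=1+\varphi$. Fix $n\ge2$ and put $K=n^2$. All items have size $1/K$. Let $Q\ge2$ be sufficiently large in terms of $n$ and $h$. The input stops if the algorithm's cost reaches $K$.

At time 0 we present $nK$ items. Start with $\alpha=0$ and $\beta=2^{nK}$. Each item gets delay rate $Q^\gamma$, where $\gamma=(\alpha+\beta)/2$. If it opens a new bin, mark it and set $\beta=\gamma$. Otherwise set $\alpha=\gamma$. At the end $\beta=\alpha+1$. With $\omega=Q^\beta$, marked items have rate at least $\omega$, and unmarked items have rate at most $\omega/Q$.

The algorithm has opened at least $n$ bins. We wait until it has released them all, which takes time at most $K/\omega$.

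In round $r=1,2,\dots$ we present one item of rate $\omega Q^r$ and wait for its release. This takes time at most $K/(\omega Q^r)$. Let $x_r$ be the item's delay cost. Call a completed round *served* if $x_r>1/\varphi$, and stop after $n$ served rounds. Let $X$ be the sum of $x_r$ over the completed unserved rounds. Each of these costs the algorithm at least $1+x_r\ge\varphi^2x_r$.

We claim that $C^*_{tot}\le n+X+5$. If the input stops before round 1, release everything at time 0 in at most $n$ bins. Otherwise use the following bins.

- One bin takes the fewer than $K$ marked items and is released at time 0.
- The unmarked initial items go into $n+1$ bins with at most $K-1$ items each. Each served round adds its item to one of these bins and releases it at once.
- One bin takes the items of the completed unserved rounds, of which there are at most $K$.
- One bin, released at once, takes the item of an interrupted round, if any.

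All remaining bins are released when the input stops, by time $2K/\omega\le2K/Q$. Beyond the delay counted in $X$, each item pays at most $2K/Q$. For large $Q$, these delays and all holding costs total at most 1. This proves the claim.

If $n$ rounds were served, then $C_{tot}\ge n+\varphi n+\varphi^2X=\varphi^2(n+X)$. Otherwise $C_{tot}\ge\max(n^2,\varphi^2X)$, and so
$$C^*_{tot}\le\Bigl(\frac{n+5}{n^2}+\frac1{\varphi^2}\Bigr)C_{tot}.$$
In both cases $C_{tot}\ge n$, and the ratio is at least $\varphi^2-o(1)$ as $n\to\infty$. □

The two constructions together close the gap left in [6].

**Corollary 4.3.** *No deterministic algorithm for online bin packing with dispatch deadlines has competitive ratio smaller than $16/7$.*

*Proof.* Use the batches and stopping rule of Theorem 4.1, and serve every round. Start with $\alpha=0$ and $\beta=1$. Before each batch, replace $\alpha$ by $(\alpha+\beta)/2$ and present the batch at time $\alpha$. Give each item the deadline $(\alpha+\beta)/2$. This value replaces $\alpha$ if the item is marked, and replaces $\beta$ otherwise.

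Every bin of the algorithm must leave before the next batch, while unmarked items can wait until after the last one. The offline solution is therefore feasible and uses at most $n+8$ bins. The algorithm uses $\sum_rm_r\ge\frac{16}7n-1$ bins. □

## 5. Conclusions and further work

Theorems 3.7 and 4.1 determine the best ratio of a deterministic non-clairvoyant algorithm for online bin packing with delay and holding costs. The ratio is the same for every holding cost rate, including zero. Table 1 compares our bounds with the earlier ones.

| model | earlier upper bound | LROB | lower bound, non-clairvoyant | lower bound, clairvoyant |
|---|---|---|---|---|
| delay and holding costs | 7 [1] | $R$ | $R$ | $(3+\sqrt5)/2$ |
| $h=0$ | 4 [1] | $R$ | $R$ | $(3+\sqrt5)/2$ |
| $h=0$, deferred assignment | 3.1551 [4] | $R$ | – | – |
| bilinear delay costs | 3 [1] | $R$ | – | – |
| no delay costs, $h>0$ | $1+\sqrt3$ [5] | $R$ | – | – |

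*Table 1: Bounds for deterministic algorithms, with $R\approx2.8317$. A dash means that no lower bound is proved here. In the last row the earlier bound remains the better one.*

For deterministic clairvoyant algorithms, the optimal ratio remains open between $2.618$ and $2.832$. Our lower bounds rely on immediate assignment and on determinism. It would be interesting to know how much can be gained by deferring assignments or by randomising.
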